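# A SHORT PROOF OF STRONG CONVERGENCE OF HYBRID METHODS FOR AN INVERSE-STRONGLY MONOTONE MAPPING AND A COUNTABLE FAMILY OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorems of Kumam and Plubtieng on the hybrid and shrinking projection methods in a real Hilbert space. They concern a variational inequality for an $\alpha$-inverse-strongly monotone mapping and the fixed point problem for a sequence of nonexpansive mappings with the NST\*-condition, assuming that a common solution exists. The proof rests on two elementary inequalities and examines only one weak cluster point. As in the original theorems, the weights stay away from $1$ and the step sizes lie in $(0,b]$ with $b<2\alpha$. The positive lower bound on the step sizes is relaxed to a positive upper limit.

**AMS Subject Classification:** 47H09, 47H05, 47J25

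**Key Words:** hybrid method, shrinking projection method, variational inequality, nonexpansive mapping, NST\*-condition

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$, and $F(S)$ stands for its fixed point set. Given $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).\tag{1.1}$$

The solutions of the *variational inequality* for $A$ form the set

$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\text{ for all }v\in C\}.$$

Hybrid methods obtain strong convergence by projecting one initial point onto successive outer approximations of the solution set. The idea goes back to Haugazeau [7], and Bauschke and Combettes [3] turned it into a general principle. Nakajo and Takahashi [13] applied it to a nonexpansive mapping, and Iiduka, Takahashi and Toyoda [9] to $VI(C,A)$. The shrinking projection variant is due to Takahashi, Takeuchi and Kubota [15].

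For a sequence $\{S_n\}$ of self-mappings of $C$, Nakajo, Shimoji and Takahashi [12] introduced the *NST\*-condition*: whenever $\{v_n\}\subset C$ is bounded and

$$\|v_{n+1}-v_n\|\to0,\qquad\|v_n-S_nv_n\|\to0,\tag{1.2}$$

every weak cluster point of $\{v_n\}$ lies in $\bigcap_nF(S_n)$.

In 2011, Kumam and Plubtieng [10, Theorems 3.1 and 3.5] studied both methods with the step

$$y_n=\alpha_nx_n+(1-\alpha_n)S_nP_C(x_n-\lambda_nAx_n),\tag{1.3}$$

where $A$ satisfies (1.1), the $S_n$ are nonexpansive and satisfy the NST\*-condition, $0<\alpha_n\le c<1$ and $0<a<\lambda_n<b<2\alpha$. Their conclusion is strong convergence to the point of $\bigcap_nF(S_n)\cap VI(C,A)$ nearest to $x_0$, provided this set is nonempty. Their argument first shows that $Ax_n\to Ap$ for a solution $p$, and a second chain of estimates then gives $x_n-P_C(x_n-\lambda_nAx_n)\to0$. Weak cluster points are placed in $VI(C,A)$ by an argument from [8] based on Rockafellar's maximality theorem [14]. The Kadec–Klee property finishes the proof.

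A shorter route, the shortest we know from the literature, is to assemble general results. One shows that $P_C(I-\lambda A)$ is averaged and separates it from $S_n$ as in Chancelier [5, Lemma 13]. One then passes to a fixed step size, applies the demiclosedness principle, and invokes an abstract hybrid theorem ([3], [5, Theorem 6], [12]). That theorem asks for all weak cluster points to be solutions. Its usual proof deduces weak convergence and then applies the Kadec–Klee property; see [1, Proposition 2.1] and, recently, [11, Theorem 3.1]. For a shrinking method, Bauschke, Chen and Wang [2] replaced this ending by a Cauchy sequence argument.

In this paper we shorten that route in two places.

1. A single known inequality, Lemma 2.1, does all the work concerning $A$. Applied at a solution, it gives the basic estimate. Applied at a weak cluster point, it shows that this point is a solution.
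2. A single weak cluster point suffices. Once it is known to be a solution, the inequality that gave $\|x_{n+1}-x_n\|\to0$ also gives norm convergence of the whole sequence, in one line.

We therefore need no theorem on maximal monotone or averaged operators, demiclosedness, the Opial or Kadec–Klee properties, or abstract hybrid methods. The same argument covers both algorithms. Since we may choose the cluster point, the hypothesis $\lambda_n>a>0$ weakens to $\limsup_n\lambda_n>0$ at no cost.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Only the following background is used in Section 3. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The projection onto a nonempty closed convex set $D$ is continuous, and for $z\in D$,

$$z=P_Dx\iff\langle x-z,z-v\rangle\ge0\ \text{ for all }v\in D.\tag{2.1}$$

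For $\lambda>0$ and $x\in C$, define the *residual*

$$R_\lambda x=x-P_C(x-\lambda Ax).$$

By (2.1), for each $\lambda>0$ the zeros of $R_\lambda$ are exactly the points of $VI(C,A)$.

The next inequality is known (see Zhao and Li [16]). We include its proof.

**Lemma 2.1.** *If $A:C\to H$ is $\alpha$-inverse-strongly monotone and $\lambda>0$, then*

$$\langle R_\lambda x-R_\lambda y,x-y\rangle\ge\Big(1-\frac{\lambda}{4\alpha}\Big)\|R_\lambda x-R_\lambda y\|^2\qquad(x,y\in C).$$

*Proof.* Put $h=x-y$, $g=Ax-Ay$ and $e=R_\lambda x-R_\lambda y$. Apply (2.1) to each of $P_C(x-\lambda Ax)$ and $P_C(y-\lambda Ay)$, with the other as $v$. Adding the two inequalities gives $\langle e-\lambda g,h-e\rangle\ge0$. Hence, by (1.1),

$$\langle e,h\rangle-\|e\|^2\ge\lambda\langle g,h-e\rangle\ge\lambda\big(\alpha\|g\|^2-\|g\|\|e\|\big)\ge-\frac{\lambda}{4\alpha}\|e\|^2.\qquad\square$$

## 3. Main Theorems

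In each theorem, $\bigcap_n$ runs over all the indices used by the iteration.

### 3.1. The Hybrid Method

**Theorem 3.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $\{S_n\}$ be nonexpansive self-mappings of $C$ satisfying the NST\*-condition. Assume that $\mathcal F:=\bigcap_nF(S_n)\cap VI(C,A)\ne\emptyset$ and*

$$0\le\alpha_n\le c<1,\qquad0<\lambda_n\le b<2\alpha,\qquad\limsup_{n\to\infty}\lambda_n>0.$$

*Starting from $x_0\in C$, put, for $n\ge0$,*

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_nP_C(x_n-\lambda_nAx_n),\\ C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{3.1}$$

*Then $\{x_n\}$ is well defined and $x_n\to P_{\mathcal F}x_0$.*

*Proof.* Write $z_n=P_C(x_n-\lambda_nAx_n)$, $e_n=x_n-z_n=R_{\lambda_n}x_n$ and $\delta=1-b/(2\alpha)>0$. Let $p$ be any point of $\mathcal F$.

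*Step 1: the sequence is well defined.* Suppose that $x_n\in C$ has been constructed. Since $R_{\lambda_n}p=0$, Lemma 2.1 gives $2\langle e_n,x_n-p\rangle\ge(1+\delta)\|e_n\|^2$. Therefore

$$\|S_nz_n-p\|^2\le\|x_n-p-e_n\|^2\le\|x_n-p\|^2-\delta\|e_n\|^2.\tag{3.2}$$

By convexity of the norm, $\|y_n-p\|\le\|x_n-p\|$, so $\mathcal F\subset C_n$. The sets $C_n$ and $Q_n$ are closed and convex, since each is cut from $C$ by a continuous affine inequality (for $C_n$, square both sides). We have $\mathcal F\subset C=Q_0$. If $\mathcal F\subset Q_n$, then $x_{n+1}$ exists, and (2.1) gives $\mathcal F\subset C_n\cap Q_n\subset Q_{n+1}$. By induction, the whole sequence exists and

$$\mathcal F\cup\{x_{n+1}\}\subset Q_n,\qquad\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|.\tag{3.3}$$

*Step 2: the residuals vanish.* Let $d_n=\|x_n-x_0\|$. The definition of $Q_n$ can be rewritten as

$$\|x_n-u\|^2\le\|u-x_0\|^2-d_n^2\qquad(u\in Q_n).\tag{3.4}$$

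The choice $u=p$ gives $d_n\le\|p-x_0\|$, and the choice $u=x_{n+1}$ gives $\|x_n-x_{n+1}\|^2\le d_{n+1}^2-d_n^2$. Thus $\{x_n\}$ is bounded, $d_n$ increases to a limit $d\le\operatorname{dist}(x_0,\mathcal F)$, and $\|x_n-x_{n+1}\|\to0$. Using (3.3), (3.2) and the nonexpansiveness of $S_n$ in turn, we get

$$\begin{aligned}(1-c)\|x_n-S_nz_n\|&\le\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0,\\ \delta\|e_n\|^2&\le\|x_n-p\|^2-\|S_nz_n-p\|^2\le2\|x_n-p\|\,\|x_n-S_nz_n\|\to0,\\ \|x_n-S_nx_n\|&\le\|x_n-S_nz_n\|+\|e_n\|\to0.\end{aligned}$$

*Step 3: convergence.* Choose one subsequence along which $\lambda_n\to\lambda>0$ and $x_n\rightharpoonup w\in C$. The NST\*-condition, applied to the full sequence, gives $w\in\bigcap_nF(S_n)$. By Lemma 2.1,

$$\tfrac12\|e_n-R_{\lambda_n}w\|^2\le\langle e_n-R_{\lambda_n}w,\,x_n-w\rangle.$$

Along the subsequence, $e_n-R_{\lambda_n}w\to-R_\lambda w$ by continuity of $P_C$, while $x_n-w\rightharpoonup0$. So the right side tends to $0$. Hence $R_\lambda w=0$, and $w\in\mathcal F$.

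Weak lower semicontinuity gives $\|w-x_0\|\le d\le\operatorname{dist}(x_0,\mathcal F)$, so $w$ is a point of $\mathcal F$ nearest to $x_0$. Since $w\in Q_n$ for *every* $n$, (3.4) yields

$$\|x_n-w\|^2\le d^2-d_n^2\to0$$

along the full sequence. This estimate holds for any nearest point, so the nearest point is unique and $w=P_{\mathcal F}x_0$. $\square$

### 3.2. The Shrinking Projection Method

**Theorem 3.2.** *Let $A$, $\{S_n\}$, $\mathcal F$, $\{\alpha_n\}$ and $\{\lambda_n\}$ satisfy the hypotheses of Theorem 3.1. Given $x_0\in H$, put $C_1=C$, $x_1=P_Cx_0$ and, for $n\ge1$,*

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_nP_C(x_n-\lambda_nAx_n),\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{3.5}$$

*Then $\{x_n\}$ is well defined and $x_n\to P_{\mathcal F}x_0$.*

*Proof.* Estimate (3.2) holds for any $x_n\in C$. By induction, each $C_n$ is therefore closed and convex and contains $\mathcal F$, so the sequence exists. Define $Q_n$ as in (3.1). Since $x_n=P_{C_n}x_0$, (2.1) gives $C_n\subset Q_n$, and hence (3.3) holds for $n\ge1$. Steps 2 and 3 use the iteration only through (1.3), (3.2) and (3.3), so they apply unchanged. $\square$

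**Remark 3.3.** Theorems 3.1 and 3.2 contain Theorems 3.1 and 3.5 of [10]. In [10, Theorem 3.1] the letter $\alpha$ also denotes the bound that we call $c$; we need no relation between the two constants. The proofs in [10] invoke $\alpha_n\to0$, which is not among the hypotheses there and is not used here.

**Remark 3.4.** The induction in Step 1 and the first two uses of (3.4) are standard [3, 13]. The last two estimates of Step 2 follow the pattern of [5, Lemma 13]. The first half of Step 3 is the classical monotonicity argument for demiclosedness, carried out with a moving parameter. The simplification lies in using Lemma 2.1 a second time and (3.4) a third time, in place of the separate tools listed in the Introduction.

## 4. Applications

This section is not needed for the main proof. It recovers the three kinds of application in [10, Section 5]. For the first two, the following standard resolvent argument makes the assumption $\sum_n|r_{n+1}-r_n|<\infty$ of [10] unnecessary.

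**Lemma 4.1.** *Suppose that mappings $J_r:C\to C$, $r>0$, satisfy*

$$\Big\langle\frac{x-J_rx}{r}-\frac{y-J_sy}{s},\,J_rx-J_sy\Big\rangle\ge0\qquad(x,y\in C,\ r,s>0).\tag{4.1}$$

*Then the $J_r$ are nonexpansive and all have the same fixed points. If $\inf_nr_n>0$, then $\{J_{r_n}\}$ satisfies the NST\*-condition.*

*Proof.* Taking $r=s$ gives $\|J_rx-J_ry\|^2\le\langle x-y,J_rx-J_ry\rangle$, so $J_r$ is nonexpansive. Taking $y=x\in F(J_r)$ gives $J_sx=x$. Finally, suppose that $v_n-J_{r_n}v_n\to0$ and that $v_n\rightharpoonup w$ along a subsequence. Put $(x,r,y,s)=(v_n,r_n,w,1)$ in (4.1) and pass to the limit. This gives $-\|w-J_1w\|^2\ge0$. $\square$

### 4.1. Equilibrium Problems

Let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,

$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y),$$

and let each $f(x,\cdot)$ be convex and lower semicontinuous. Put $EP(f)=\{u\in C:f(u,v)\ge0\text{ for all }v\in C\}$. By [4, Corollary 1] and [6, Lemma 2.12], for each $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ such that

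$$f(T_rx,v)+\tfrac1r\langle v-T_rx,T_rx-x\rangle\ge0\qquad(v\in C),$$

and $F(T_r)=EP(f)$.

**Theorem 4.2.** *Let $f$ be as above, and let $A$, $\{\alpha_n\}$, $\{\lambda_n\}$ be as in Theorem 3.1. Assume that $\inf_nr_n>0$ and $\Omega:=EP(f)\cap VI(C,A)\ne\emptyset$. With $S_n=T_{r_n}$, both (3.1) and (3.5) converge strongly to $P_\Omega x_0$.*

*Proof.* Test the inequality defining $T_rx$ at $T_sy$, and the one defining $T_sy$ at $T_rx$. Their sum and the monotonicity of $f$ give (4.1). Now apply Lemma 4.1 and Theorems 3.1 and 3.2. $\square$

### 4.2. Accretive Operators

In a Hilbert space, an operator $B\subset H\times H$ is *accretive* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$.

**Theorem 4.3.** *Let $B$ be accretive with $\operatorname{dom}B\subset C\subset\operatorname{ran}(I+rB)$ for all $r>0$, and let $A$, $\{\alpha_n\}$, $\{\lambda_n\}$ be as in Theorem 3.1. Assume that $\inf_nr_n>0$ and $\Omega:=B^{-1}0\cap VI(C,A)\ne\emptyset$. With $S_n=(I+r_nB)^{-1}$, both (3.1) and (3.5) converge strongly to $P_\Omega x_0$.*

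*Proof.* The resolvent $J_r=(I+rB)^{-1}$ maps $C$ into $C$, has fixed point set $B^{-1}0$, and satisfies $(x-J_rx)/r\in BJ_rx$. Accretivity gives (4.1), and we conclude as before. $\square$

### 4.3. Strictly Pseudocontractive Mappings

**Theorem 4.4.** *Let $0\le k<1$, and let $T:C\to C$ satisfy*

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

*Let $\{S_n\}$, $\{\alpha_n\}$, $\{\lambda_n\}$ be as in Theorem 3.1 with $2\alpha=1-k$, and assume that $\Omega:=\bigcap_nF(S_n)\cap F(T)\ne\emptyset$. With $A=I-T$, both (3.1) and (3.5) converge strongly to $P_\Omega x_0$.*

*Proof.* Substituting $T=I-A$ in the hypothesis and expanding gives (1.1) with $\alpha=(1-k)/2$. Also $R_1x=x-P_CTx=x-Tx$, so $VI(C,A)=F(T)$. Theorems 3.1 and 3.2 now apply. $\square$
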